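# A Short Proof of Risk Convergence for Relational ERM

Claude

*Autonomous unpublished manuscript*

**Abstract.** The main theorem of relational empirical risk minimization, due to Veitch, Austern, Zhou, Blei and Orbanz, says that the risk of a model and its minimum over all parameters converge to constants as the observed graph grows. We give a short proof in two steps: (i) for $p$-sampling, both limits follow from the i.i.d. law of large numbers, and (ii) random-walk and negative sampling are asymptotically $p$-sampling with a reweighted loss. The proof uses no concentration inequalities, truncation, martingales, or limit theory for exchangeable arrays. It also removes the original decay condition on the graphon. Finally, we show that an integrability condition left implicit in the original treatment of negative sampling is necessary.

## 1 Introduction

A relational empirical risk is the average loss of a predictor on a random piece of a single graph. For example, DeepWalk [9] gives each user of a social network an embedding vector and scores the vectors along short random walks. We consider what happens to such a risk as the network grows. For i.i.d. data, the risk of a fixed predictor is an average of independent terms. For a graph, there are two obstacles. The probability of a walk involves reciprocals of random degrees, and in a sparse graph many degrees are small. Moreover, every new vertex brings a new parameter, so the minimization runs over a space of growing dimension.

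Veitch et al. [11, Theorem 5.1] proved that the risk and its minimum nonetheless converge. For $p$-sampling, they use reverse martingales and the triviality of a tail $\sigma$-field. Random walks require a second, much longer argument. It bounds degrees by exchangeable pairs, discards low-degree vertices under a decay condition on the graphon, and telescopes through intermediate sampling measures. It then applies a law of large numbers for exchangeable arrays and another martingale argument. Later work [3, 4] obtains rates for pairwise losses in a different model, sparsified graphons with regularity conditions, again from uniform estimates of sampling probabilities. We know of no other proof of the theorem.

This paper gives one proof for all the samplers. It rests on two observations:

1. The minimal risk is bounded below by an averaged sum of independent minimal risks of smaller graphs. This one-sided bound already forces $L_1$ convergence.
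2. Sampling probabilities need only converge at each *fixed* tuple of vertices. The limits have expected total mass one, so all remaining samples, such as self-intersecting walks, are negligible without any estimate.

Several ingredients are borrowed. Viewing $p$-sampling as an average over labels is due to Veitch and Roy [12]. Replacing degrees by their limits, and exchanging a minimum with an average, both appear in [11]; the latter is also standard in stochastic programming [8]. Independent blocks are Hoeffding's device for $U$-statistics [5], used for suprema in [2] and for graphs in [7]. The second observation is Scheffé's argument [10]. Our contribution is to combine these so that the estimates and limit theory of [11] become unnecessary.

In Section 2 we recall the model, and in Section 3 the samplers. In Section 4 we state the theorem and discuss its hypotheses. The proof is in Appendices C and D.

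## 2 Relational ERM

The data is a graphex process, the model that arises from sampling a very large population network [1]. A *type* $x$ consists of a latent feature in $\mathbb R_+$ and a mark. The mark holds a reference embedding $\bar\lambda$ and any annotation of the vertex. Let $\nu$ be the measure on types under which the feature has Lebesgue measure and the mark is drawn from a probability kernel given the feature. Integrals are with respect to $\nu$.

Let $W$ be a symmetric $[0,1]$-valued function of two latent features, with $0<\|W\|_1<\infty$, and put
$$w(x)=\int W(x,y)\,\nu(dy).$$
Let $\Pi$ be a Poisson process with intensity $\mathrm{Leb}\otimes\nu$. Each point $v$ has a *label* in $\mathbb R_+$ and a type $x_v$; we abbreviate $f(x_v)$ to $f(v)$. Distinct points are joined, written $u\sim v$, independently with probability $W(x_u,x_v)$. Loops are treated in Remark D.4.

Let $\Pi_n$ be the set of points with labels in $[0,n)$, and let $d_n(v)$ be the degree of $v$ within $\Pi_n$. The observed graph $G_n$ is the graph on $\Pi_n$ without its isolated points. It is finite, since it has $n^2\|W\|_1/2$ edges on average.

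We list the points of $\Pi_n$ by increasing latent feature. A quantity is *label-free* if the listed types and edges determine it. A statement "for each $v\in\Pi_1$" refers to the $i$th point of $\Pi_1$, for each $i$.

A parameter $\theta=(\gamma,(\lambda_v))$ consists of a global parameter and an embedding for each point. As in [11], the fixed setting $\bar\theta$ has a constant $\bar\gamma$ and reads its embeddings from the marks. The *relational empirical risk* is
$$\hat R_n(\theta)=\mathbb E\big[L(\mathsf{Sample}(G_n,k);\theta)\mid G_n\big].\tag{1}$$
The loss may depend on $\gamma$, on the subgraph induced by the sampled vertices, and on their types, embeddings and roles in the sample. It does not depend on labels. It is bounded, and we scale it to lie in $[0,1]$.

All spaces are standard Borel and all given functions are Borel, so infima over $\theta$ are universally measurable. No continuity or compactness is assumed.

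## 3 Subsampling algorithms

Fix $k\in\mathbb N$. There are two ways to draw the positive sample.

**Algorithm 1 ($p$-sampling).** Keep each vertex of $G_n$ independently with probability $k/n$. Report the set $A$ of kept vertices that have a kept neighbor.

**Algorithm 2 (Random walk).** Draw $v_1$ from $\pi_n(v)=d_n(v)/D_n$, where $D_n=\sum_v d_n(v)$. Report a simple random walk $v_1,\dots,v_k$.

The skipgram and induced variants in [11] differ only in which pairs of sampled vertices the loss reads, so both are included.

### 3.1 Negative sampling

*Induced* negative sampling reports the non-edges among the sampled vertices, which the loss already sees. The other schemes draw extra vertices independently from a distribution $\mu_n$ on the vertices of $G_n$.

*Unigram* negative sampling makes a fixed positive number of draws for each element of $A$ or position of the walk. It uses
$$\mu_n(v)\propto u_n(v)^\tau ,$$
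where $\tau>0$ and $u_n(v)$ is the probability, given $G_n$, that the positive sample contains $v$.

If $G_n$ is empty, we set $\pi_n=\mu_n=0$. The proof needs only one property of these distributions.

**Definition 3.1.** Label-free distributions $\mu_n$ *have density* $f$ if $\int f=1$ and $n\mu_n(v)\to f(v)$ in probability for each $v\in\Pi_1$.

## 4 Theory

**Theorem 4.1.** *Let the positive sample come from Algorithm 1 or 2. Let the negative sampling be induced, unigram, or from any distributions that have a density. In the unigram case, suppose that*
$$\int w^\sigma<\infty,\qquad \sigma=\begin{cases}\min(\tau,1)&\text{for Algorithm 1},\\ \tau&\text{for Algorithm 2}.\end{cases}\tag{2}$$
*Then there are constants $c_{\bar\theta}$ and $c_*$ such that, as $n\to\infty$,*
$$\hat R_n(\bar\theta)\to c_{\bar\theta}\qquad\text{and}\qquad \inf_\theta\hat R_n(\theta)\to c_*\tag{3}$$
*in $L_1$ and in probability. In general, both constants depend on the sampler and on $k$.*

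The proof is in Appendix D. The next result, proved in Appendix E, shows that the stationary start and condition (2) cannot simply be dropped.

**Proposition 4.2.** *Suppose that either (a) the walk starts at a uniform vertex and $\nu\{w>0\}=\infty$, or (b) unigram sampling is used and (2) fails. Then there are a marking and a bounded loss for which $\hat R_n(\bar\theta)$ does not converge in probability.*

### Interpretation and Significance

Theorem 4.1 is Theorem 5.1 of [11], read with the definitions in that paper's appendix. There, as here, the data is generated by a graphon with no star or isolated-edge component, and the walk is stationary. The $p$-sampling proof there uses the rate $k/n$, which keeps the sample size free of $n$, although the text writes $k/\sqrt n$. We do not need the decay condition $w(x)=O(x^{-1-\epsilon})$ imposed there for random walks.

Proposition 4.2 accounts for two further points. First, the main text of [11] describes walks with a uniform start, and under that reading the theorem is false. Second, [11] does not state (2), but its limit formula treats the limiting unigram weights as a probability density, which requires (2). The decay condition is no substitute. The graphon $W(x,y)=(1+x)^{-5/4}(1+y)^{-5/4}$ satisfies it, yet violates (2) at the usual value $\tau=3/4$.

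The proof identifies $c_{\bar\theta}$ as the expected loss on a limiting sample. Under $p$-sampling, the positive sample is a copy of $G_k$. Under the walk, it is a path whose types form a Markov chain with initial density $w/\|W\|_1$ and transition density $W(x,y)/w(x)$. Negative vertices have independent types drawn from the density of $\mu_n$. All remaining pairs are joined independently according to $W$.

## 5 Conclusion

In the limit, the samplers above differ only by a weight on the loss, and one block inequality gives convergence for every integrable weight. The argument gives no rates. It is natural to ask which assumptions on $W$ would make it quantitative, and how it extends to graphexes with stars and isolated edges.

## References

[1] C. Borgs, J. T. Chayes, H. Cohn, and V. Veitch. Sampling perspectives on sparse exchangeable graphs. *Ann. Probab.* 47 (2019).

[2] S. Clémençon, G. Lugosi, and N. Vayatis. Ranking and empirical minimization of $U$-statistics. *Ann. Statist.* 36 (2008).

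[3] A. Davison. Asymptotics of $\ell_2$ regularized network embeddings. *NeurIPS* (2022).

[4] A. Davison and M. Austern. Asymptotics of network embeddings learned via subsampling. *J. Mach. Learn. Res.* 24 (2023).

[5] W. Hoeffding. Probability inequalities for sums of bounded random variables. *J. Amer. Statist. Assoc.* 58 (1963).

[6] G. Last and M. Penrose. *Lectures on the Poisson Process*. Cambridge University Press, 2017.

[7] R. Lunde and P. Sarkar. Subsampling sparse graphons under minimal assumptions. arXiv:1907.12528.

[8] W.-K. Mak, D. P. Morton, and R. K. Wood. Monte Carlo bounding techniques for determining solution quality in stochastic programs. *Oper. Res. Lett.* 24 (1999).

[9] B. Perozzi, R. Al-Rfou, and S. Skiena. DeepWalk: online learning of social representations. *KDD* (2014).

[10] H. Scheffé. A useful convergence theorem for probability distributions. *Ann. Math. Statist.* 18 (1947).

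[11] V. Veitch, M. Austern, W. Zhou, D. M. Blei, and P. Orbanz. Empirical risk minimization and stochastic gradient descent for relational data. *AISTATS* (2019). arXiv:1806.10701.

[12] V. Veitch and D. M. Roy. Sampling and estimation for (sparse) exchangeable graphs. *Ann. Statist.* 47 (2019).

---

## A Overview of Proofs

Appendix B collects standard facts about Poisson processes. Appendix C proves convergence for $p$-sampling with an integrable loss. Appendix D reduces the other samplers to that case. Appendix E gives the counterexamples and is not needed for Theorem 4.1. No result of [11] is used.

## B Preliminaries

### B.1 Graphex processes

The labels of the listed points of $\Pi_n$ are i.i.d. uniform on $[0,n)$, independently of the types and edges. Write $\mathbb E_n$ for the average over these labels, with the types, edges and $\theta$ held fixed.

Under $\mathbb E_n$, a label interval of length $\rho$ contains each point independently with probability $\rho/n$. Restricting to such an interval therefore performs $\rho/n$-sampling. In particular, for label-free $h\ge0$ and $n\ge1$,
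$$\mathbb E\,\frac1n\sum_{v\in\Pi_n}h(v)=\mathbb E\sum_{v\in\Pi_1}h(v).\tag{4}$$

### B.2 Technical Background: Poisson Processes

Let $N(y)$ be a Poisson variable with mean $y$. We use the conventions $0/0=0$ and $0^0=0$. The Mecke formula and thinning [6, Chapters 4–5] give, for $h\ge0$ and $n\ge1$,
$$\mathbb E\sum_{\mathbf v}h(x_{v_1},\dots,x_{v_s})=\int h\,d\nu^{s},\qquad 
\mathbb E\sum_{v\in\Pi_1}h(x_v,d_n(v))=\int\mathbb E\,h\big(x,N(nw(x))\big)\,\nu(dx),\tag{5}$$
where the first sum is over $s$-tuples of distinct points of $\Pi_1$.

Almost surely, every point has $w(v)<\infty$, and points with $w(v)=0$ have no neighbors. Given $\Pi_1$, the labels in $[1,\infty)$ of the neighbors of $v\in\Pi_1$ form a Poisson process of rate $w(v)$. Hence
$$d_n(v)/n\to w(v)\quad\text{a.s., for each }v\in\Pi_1.\tag{6}$$

Finally, for $\sigma\ge0$ and $n\ge1$,
$$\mathbb E\big(N(ny)/n\big)^\sigma\le C_\sigma(y+y^\sigma),\qquad \lim_{n\to\infty}\mathbb E\big(N(ny)/n\big)^\sigma= y^\sigma.\tag{7}$$
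For $\sigma\le1$, the bound is Jensen's inequality. For $\sigma>1$, it follows from the case $n=1$, which holds because $\mathbb EN(y)^{\lceil\sigma\rceil}$ is a polynomial of degree $\lceil\sigma\rceil$ with no constant term. The limit is the law of large numbers, with uniform integrability supplied by the bound for $\sigma+1$.

## C Basic asymptotics for $p$-sampling

Fix $a>0$. A *window loss* is a function $H(\theta)$ of the labeled, typed graph on $\Pi_a$, of the embeddings of its points, and of $\gamma$. We require $0\le H(\theta)\le\bar H$ for some integrable $\bar H$ that does not depend on $\theta$. For example, if $H(\theta)=L(G_k;\theta)$, then $\mathbb E_nH(\theta)$ is exactly the risk under Algorithm 1.

**Theorem C.1.** *For any window loss, $Y_n=\inf_\theta\mathbb E_nH(\theta)$ converges in $L_1$ to $c=\sup_{m\ge a}\mathbb EY_m$. Moreover, $\mathbb E_nH(\bar\theta)\to\mathbb EH(\bar\theta)$ in $L_1$.*

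*Proof.* Note that $c\le\mathbb E\bar H<\infty$. Fix $a\le m\le n$, and consider the label blocks $B_j=[jm,(j+1)m)$ for $0\le j<M=\lfloor n/m\rfloor$. Let $H^j$ and $Y_m^j$ be $H$ and $Y_m$ computed from the graph on $B_j$, with labels shifted by $-jm$. The blocks are disjoint, so the $Y_m^j$ are i.i.d. copies of $Y_m$.

Fix $\theta$ and work under $\mathbb E_n$. Rotating the labels modulo $n$ shows that $\mathbb E_nH(\theta)=\mathbb E_nH^j(\theta)$. Given which points fall in $B_j$, their labels are i.i.d. uniform on $B_j$. The conditional mean of $H^j(\theta)$ is therefore one of the values whose infimum is $Y_m^j$. Hence $\mathbb E_nH(\theta)\ge\mathbb E_nY_m^j$. Averaging over $j$ and taking the infimum over $\theta$ gives
$$Y_n\ge\mathbb E_n\Big[\frac1M\sum_{j<M}Y_m^j\Big].\tag{8}$$

Now $|Y_n-c|=2(c-Y_n)^++(Y_n-c)$, and $\mathbb EY_n\le c$. So (8) and the $L_1$ law of large numbers give
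$$\mathbb E|Y_n-c|\le2\,\mathbb E(c-Y_n)^+\le2\,\mathbb E\Big|c-\frac1M\sum_{j<M}Y_m^j\Big|\xrightarrow[n\to\infty]{}2(c-\mathbb EY_m).$$
The right side can be made arbitrarily small by the choice of $m$. This proves the first claim.

Since $\bar\theta$ is read from the types, $H(\bar\theta)$ is itself a window loss with no free parameter. The second claim is the first one applied to it. ∎

## D Basic asymptotics for random-walk and negative sampling

### D.1 Notation

All the samplers have a common form. First draw a $\rho/n$-sample with vertex set $A$. Then draw a tuple $\mathbf v$ of length $s=r+t(|A|)$, consisting of a walk with $r$ vertices followed by $t(|A|)$ negative vertices. Algorithm 1 has $(\rho,r)=(k,0)$, Algorithm 2 has $(\rho,r)=(0,k)$, and induced negative sampling has $t=0$.

Given $A$, the probability of the tuple is
$$P_n(\mathbf v)=\pi_n(v_1)\prod_{i=2}^r\frac{\mathbf 1\{v_{i-1}\sim v_i\}}{d_n(v_{i-1})}\prod_{i=r+1}^s\mu_n(v_i).$$
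When $\mu_n$ has density $f$, we compare it with
$$q(\mathbf v)=\frac{w(v_1)}{\|W\|_1}\prod_{i=2}^r\frac{\mathbf 1\{v_{i-1}\sim v_i\}}{w(v_{i-1})}\prod_{i=r+1}^sf(v_i).$$
The walk factors are omitted if $r=0$, and empty products equal one.

### D.2 Technical lemmas

The first lemma handles normalizing constants.

**Lemma D.1.** *Let $\sigma\ge0$ and $\int w^\sigma<\infty$. Let $b_n$ be label-free weights with $0\le b_n\le(d_n/n)^\sigma$. Suppose that $b_n(v)\to b(v)$ in probability for each $v\in\Pi_1$, where $b$ is a function of the type and $\int b>0$. Then*
$$\frac1n\sum_{v\in\Pi_n}b_n(v)\to\int b\quad\text{in }L_1.$$
*Consequently, the distributions proportional to $b_n$ have density $b/\int b$.*

*Proof.* Write $\|h\|=\mathbb E\sum_{v\in\Pi_1}|h(v)|$. By (5), (7) and dominated convergence, $\|(d_n/n)^\sigma\|\to\int w^\sigma$. By (6), we have $b\le w^\sigma$, and the nonnegative quantities $(d_n/n)^\sigma+b-|b_n-b|$ tend to $w^\sigma+b$ in probability. Fatou's lemma applied to them gives $\|b_n-b\|\to0$.

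By (4), the difference between $n^{-1}\sum_{\Pi_n}b_n$ and $n^{-1}\sum_{\Pi_n}b$ then tends to zero in $L_1$. The latter tends to $\int b$ by the law of large numbers over unit label intervals. ∎

Taking $b_n=d_n/n$ shows that
$$D_n/n^2\to\|W\|_1\ \text{ in }L_1,\qquad\text{and }\pi_n\text{ has density }w/\|W\|_1.\tag{9}$$

The second lemma is the reduction to $p$-sampling.

**Lemma D.2.** *Suppose that $t=0$ or that $\mu_n$ has a density. Let $A$ be the set of non-isolated points of the graph on the labels $[1,1+\rho)$. Let $T$ be the set of tuples of $s=r+t(|A|)$ distinct points of $\Pi_1$. Then*
$$H(\theta)=\sum_{\mathbf v\in T}q(\mathbf v)\,L(A,\mathbf v;\theta)$$
*is a window loss, and $\mathbb E\sup_\theta|\hat R_n(\theta)-\mathbb E_nH(\theta)|\to0$.*

*Proof.* Put $\bar H=\sum_Tq$. The graph on $\Pi_1$ is independent of $A$, so (5) gives
$$\mathbb E[\bar H\mid A]=\int\frac{w(x_1)}{\|W\|_1}\prod_{i=2}^r\frac{W(x_{i-1},x_i)}{w(x_{i-1})}\prod_{i=r+1}^sf(x_i)\,d\nu^s=1.$$
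Indeed, the integrand is the joint density of a Markov chain on $\{0<w<\infty\}$ followed by independent draws from $f$. Thus $H$ is a window loss with $a=1+\rho$.

For $n\ge1+\rho$, put
$$g_n(\mathbf v)=\min\{q(\mathbf v),\,(n-\rho)^sP_n(\mathbf v)\},\qquad J_n=\sum_{\mathbf v\in T}g_n(\mathbf v).$$
Neither $s$ nor $T$ depends on $n$. By (6), (9) and Definition 3.1, applied factor by factor, $g_n(\mathbf v)\to q(\mathbf v)$ in probability for each $\mathbf v\in T$. Since $g_n\le q$, dominated convergence gives $\mathbb EJ_n\to1$.

It remains to compare both risks with $K_n(\theta)=\mathbb E_n\sum_Tg_nL$. Under $\mathbb E_n$, the set $A$ is a $\rho/n$-sample of $G_n$, so
$$\hat R_n(\theta)=\mathbb E_n\sum_{\mathbf v\in\Pi_n^s}P_n(\mathbf v)L(A,\mathbf v;\theta).$$
Condition on which points have labels in $[1,1+\rho)$. This determines $A$, and each other point lies in $\Pi_1$ independently with probability $1/(n-\rho)$. A given $s$-tuple therefore lies in $T$ with probability either $(n-\rho)^{-s}$ or zero. It follows that, for $\phi=L$ and for $\phi=1-L$,
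$$\mathbb E_n\sum_{T}g_n\phi\le\mathbb E_n\sum_{\Pi_n^s}P_n\phi .$$
As $P_n$ has total mass at most one, these two inequalities give
$$0\le\hat R_n(\theta)-K_n(\theta)\le1-\mathbb E_nJ_n.$$
As $g_n\le q$, we also have
$$0\le\mathbb E_nH(\theta)-K_n(\theta)\le\mathbb E_n(\bar H-J_n).$$
Both upper bounds are free of $\theta$, and both have mean $1-\mathbb EJ_n\to0$. ∎

### D.3 Convergence for all samplers

*Proof of Theorem 4.1.* If $t=0$ or $\mu_n$ has a density, Lemma D.2 and Theorem C.1 give (3), with
$$c_{\bar\theta}=\mathbb EH(\bar\theta),\qquad c_*=\sup_{m\ge1+\rho}\mathbb E\inf_\theta\mathbb E_mH(\theta).$$
To cover unigram sampling, it suffices to find weights $b_n\propto u_n^\tau$ that satisfy Lemma D.1.

*Algorithm 1.* Here $u_n=(k/n)y_n$, where $y_n=1-(1-k/n)^{d_n}\le\min(1,kd_n/n)$. Take $b_n=k^{-\sigma}y_n^\tau$. Since $\sigma\le\tau$, we have $b_n\le(d_n/n)^\sigma$. By (6), $b_n\to k^{-\sigma}(1-e^{-kw})^\tau$.

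*Algorithm 2.* By stationarity, the expected number of visits to $v$ is $k\pi_n(v)$. Hence $u_n\le k\pi_n$, and
$$\sum_{v\in\Pi_n}\big(k\pi_n(v)-u_n(v)\big)\le k\,\mathbb P(\text{the walk repeats a vertex}\mid G_n).$$
Apply Lemma D.2 with $t=0$ and with $L$ the indicator of a repeat. Then $H=0$, so the right side tends to zero in $L_1$. By (4) and (9), $nu_n(v)\to kw(v)/\|W\|_1$ in probability for each $v\in\Pi_1$. Take $b_n=(D_nu_n/(kn))^\tau$. Then $b_n\le(d_n/n)^\tau$, and $b_n\to w^\tau$ by (9).

*Dependence on the sampler.* Take $W=\mathbf 1_{[0,1]^2}$ and $t=0$, and let $L$ indicate that the sample has at least three distinct vertices. Both constants equal $\mathbb P(N(k)\ge3)$ under Algorithm 1, and $\mathbf 1\{k\ge3\}$ under Algorithm 2. These values vary with $k$ and never agree. ∎

**Remark D.3 (General augmentation).** The appendix of [11] allows any $\mu_n$ with $\|\mu_n-\mu_n'\|_{TV}\to0$ in probability, where $\mu_n'$ is proportional on $G_n$ to a fixed function $f$ of the latent feature. As with (2), integrability of $f$ is implicit there. The proof of Lemma D.1 applies to $b_n=f\,\mathbf 1\{d_n>0\}$, since $\|b_n-f\,\mathbf 1\{w>0\}\|\to0$ by dominated convergence. So $\mu_n'$ has a density.

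Replacing $\mu_n$ by $\mu_n'$ changes the risk by at most the average of $\min\{1,t(|A|)\|\mu_n-\mu_n'\|_{TV}\}$, uniformly in $\theta$. This tends to zero in $L_1$ because the law of $|A|$ is free of $n$. Thus (3) holds for $\mu_n$ too.

**Remark D.4 (Loops).** Suppose a point may be its own neighbor, and record this by an indicator $\ell$ in its mark. Finiteness of $G_n$ requires $\int\ell<\infty$. Degrees increase by $\ell$, so (6) still holds. For $\sigma>0$, the dominating function in Lemma D.1 gains an integrable term $C\ell$. The only other change is in the unigram weights for Algorithm 1, where looped points have the constant weight $b_n=k^{-\sigma}$. The law of large numbers handles their share of the normalizing constant, and Lemma D.1 handles the rest.

## E Necessity of the conditions

*Proof of Proposition 4.2.* Let $V_n$ be the first vertex of the walk in case (a), and the first negative vertex in case (b). The probability that $V_n$ exists tends to some $\beta>0$. For walks $\beta=1$, and for $p$-sampling $\beta=\mathbb P(G_k\ne\emptyset)$.

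The vertex $V_n$ is drawn in proportion to weights $b_n\to b$ that satisfy every hypothesis of Lemma D.1 except integrability. In case (a), take $b_n=(d_n/n)^0$. In case (b), take the weights of Appendix D.3, whose construction did not use (2).

In each case $\int b=\infty$. For walks this is the hypothesis. For $p$-sampling, failure of (2) forces $\tau<1$. Then $\int_{\{w>1\}}w^\tau\le\|W\|_1$, so $\int_{\{w\le1\}}w^\tau=\infty$, and $b$ is at least a positive multiple of $w^\tau$ on $\{w\le1\}$.

The sets $S_j=\{1/j\le w\le j\}$ have finite measure. The proof of Lemma D.1, restricted to types in $S_j$, gives
$$\frac1n\sum_{v\in\Pi_n:\,x_v\in S_j}b_n(v)\to\int_{S_j}b<\infty\quad\text{in }L_1.$$
These limits increase to infinity with $j$. Hence $\mathbb P(V_n\text{ exists and has type in }S_j)\to0$ for each fixed $j$. On the other hand, every vertex of $G_n$ almost surely has its type in some $S_j$. Choosing $n_i$ and $j_{i+1}$ alternately, we obtain increasing sequences with $n_i\to\infty$ and
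$$\mathbb P\big(V_{n_i}\text{ exists and has type outside }S_{j_{i+1}}\setminus S_{j_i}\big)<1/i.$$

Set $\bar\lambda=1$ on the sets $S_{j_{i+1}}\setminus S_{j_i}$ with $i$ even, and $\bar\lambda=0$ elsewhere. Let the loss be the embedding of $V_n$, or zero if $V_n$ does not exist. Then $\mathbb E\hat R_{n_i}(\bar\theta)$ tends to $\beta$ along even $i$ and to $0$ along odd $i$. The risk is bounded, so it cannot converge in probability. ∎

If the same bit is stored as a vertex annotation, the loss has no free parameter, and the minimal risk fails to converge as well.
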